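\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\ba}{\mathbf a}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bU}{\mathbf U}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Kendall's tau in every dimension]{Kendall's tau in every dimension: Local bounds for copulas and the exact region with Blomqvist's beta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best-possible pointwise bounds on a bivariate copula with a given value of a classical measure of concordance are known. Their derivation uses extremal copulas that need not exist in higher dimensions. We determine these local bounds for Kendall's tau in every dimension $d\ge3$. The result covers the usual multivariate tau, the average of the pairwise taus, and every other measure of concordance that is the expectation of a function of the signs of the differences between two independent observations. It follows from a closed formula for the range of such a measure when the probabilities of the lower and the upper orthant at an arbitrary point are both prescribed. In contrast to the bivariate case, each bound is a proper quasi-copula unless it is the Fr\'echet-Hoeffding upper bound. We also find the largest uniform distance from comonotonicity that a given value of tau allows, and the exact region determined by tau and the multivariate Blomqvist's beta.
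\end{abstract}

\keywords{Copula; multivariate Kendall's tau; Blomqvist's beta; local bounds; quasi-copula; cross-free family}
\subjclass[2020]{Primary: 60E05; Secondary: 60E15, 62H20, 05D05}

\maketitle

\section{Introduction}

Dependence is often reported as a single number, and one would like to know how much of the copula this number reveals. A precise answer is given by the \textit{local bounds}, the pointwise infimum and supremum of all copulas with a given value of a measure of concordance. In dimension two they were found for Kendall's tau and Spearman's rho in \cite{NQRU}, for Blomqvist's beta in \cite{NeUb}, and for Spearman's footrule and Gini's gamma by Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO}. The last paper shows that such bounds can be proper quasi-copulas, and it derives from them the exact regions with respect to Blomqvist's beta. Bivariate exact regions are now known for all pairs of these five measures (see \cite{ARS}) and for several triples, e.g.\ \cite{FKMORS,KLMS}.

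The computation of these local bounds rests on one fact: the bivariate copulas with a given value at a given point have a least and a greatest element \cite[Theorem 3.2.3]{Nels}. This fails in dimension $d\ge3$. Extremal elements do exist among quasi-copulas \cite{RoUb}, and Lux and Papapantoleon \cite[Theorem 3.3]{LuPa} use them to bound the quasi-copulas on which a continuous monotone functional has a given value. This does not decide which values copulas can attain. The copulas at which the multivariate Kendall's tau is smallest or largest were characterized by Fuchs, McCord and Schmidt \cite{FMS}. As far as we know, its local bounds have not been determined in any dimension $d\ge3$.

We determine them in all dimensions, at all points and for all values of tau. There are several multivariate versions of this coefficient \cite{KeBS,Joe,Nels96}, and we treat them together. Our main result, Theorem \ref{thm:main}, concerns the copulas with prescribed probabilities of the lower and the upper orthant at a point. Although this class need not have a least or a greatest element, one of its members minimizes all the versions of tau and another one maximizes them all. The maximization is an extremal problem for families of sets. We solve it by the uncrossing method of Edmonds and Giles \cite{EdGi} and an identity on trees. The method is specific to coefficients that compare two observations, and we do not treat the multivariate Spearman's rho.

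Throughout, $d\ge3$, $\II=[0,1]$, $[d]=\{1,\dots,d\}$, $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. The set of $d$-copulas is $\CC_d$, and $\Pi$ is the independence copula. For $\ba\in\II^d$ we write $\sigma=a_1+\dots+a_d$. The Fr\'echet-Hoeffding bounds are $W(\ba)=(\sigma-d+1)^+$ and $M(\ba)=\min_i a_i$. One copula precedes another in the \textit{concordance order} if it gives no more probability to any lower orthant or to any upper orthant.

Sections 2 and 3 contain the preliminaries, and Section 4 the main theorem. The local bounds are derived in Section 5 and compared with the Fr\'echet-Hoeffding upper bound and with the bivariate bounds in Section 6. Section 7 gives the exact region with Blomqvist's beta.

\section{Preliminaries on measures of concordance}

The axioms for a multivariate measure of concordance $\kappa$ (see \cite{Tayl}) include the following:
\begin{enumerate}[(C1)]
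\item $\kappa$ is invariant under permutations of the variables.
\item $\kappa$ is monotone in the concordance order.
\item $\kappa(M)=1$ and $\kappa(\Pi)=0$.
\end{enumerate}

We call $w:[0,d]\to\RR$ a \textit{weight} if it is convex, nonconstant, affine between consecutive integers, and satisfies $w(x)=w(d-x)$ and $w(d)=1$. For independent random vectors $\bU,\bU'$ with distribution function $C\in\CC_d$ we put
\[
N=|\{i: U_i<U_i'\}|,\qquad \tau_w(C)=\EE\,w(N).
\]
Coefficients based on the law of $N$ go back to Joe \cite{Joe}. We will use the notation
\[
w_*=w(d/2),\qquad \lambda=1-w(d-1)>0,\qquad \omega(x)=w(\max\{x,d/2\})-w_*.
\]
The function $\omega$ is convex and nondecreasing, and it vanishes on $[0,\lceil d/2\rceil]$. We have
\begin{equation}\label{eq:w}
w_*+\omega(N)\le w(N)\le 1-\lambda\,\one\{0<N<d\}.
\end{equation}
Along a segment of copulas $\tau_w$ is a polynomial, so it maps convex sets onto intervals. Its range is $[w_*,1]$. The value $w_*$ is attained by the copula of $(V,1-V,V,1-V,\dots)$, where $V$ denotes, here and below, a uniform variable on $\II$.

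Two weights are in common use. The \textit{multivariate Kendall's tau} \cite{Joe,Nels96} is
\[
\tau(C)=\frac{2^d\int_{\II^d}C\,dC-1}{2^{d-1}-1}.
\]
Its weight is constant on $[1,d-1]$, and
\begin{equation}\label{eq:tau}
w_*=-\frac1{2^{d-1}-1},\qquad \lambda=\frac{2^{d-1}}{2^{d-1}-1},\qquad \omega(x)=\lambda(x-d+1)^+.
\end{equation}
The \textit{average pairwise tau} $\tau_{\rm av}$ \cite{KeBS} is the mean of Kendall's tau over the bivariate margins. It has $w(k)=1-\frac{4k(d-k)}{d(d-1)}$ at integers $k$, and $\lambda=4/d$.

The next lemma shows that the convexity of $w$ excludes no measure of concordance of this kind.

\begin{lemma}\label{lem:weight}
Let $H:\{-1,1\}^d\to\RR$, and suppose that
\[
\kappa(C)=\EE\,H\bigl(\operatorname{sgn}(U_1'-U_1),\dots,\operatorname{sgn}(U_d'-U_d)\bigr)
\]
satisfies {\rm(C1)--(C3)}. Then $\kappa=\tau_w$ for a weight $w$.
\end{lemma}

\begin{proof}
Averaging $H$ over permutations and over the change of all signs leaves $\kappa$ unchanged. So $\kappa=\EE\,w(N)$ with $w(k)=w(d-k)$. By (C3), $w(d)=1$ and $w$ is nonconstant.

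Let $\mu_{\mathbf s}$ be the uniform law on $\mathbf s+\II^d$, and fix $\mathbf r\in\{-1,1\}^{d-2}$ with $k$ positive entries. The laws
\[
\nu_\pm=(1-2\delta)\mu_{\mathbf 0}+\delta\mu_{(1,\pm1,\mathbf r)}+\delta\mu_{(-1,\mp1,\mathbf r)}
\]
have the same continuous margins, and $\nu_+-\nu_-$ is nonnegative on all lower and upper orthants. Applying (C2) to their copulas gives
\[
2\delta\bigl(w(k+2)-2w(k+1)+w(k)\bigr)+O(\delta^2)\ge0.
\]
Letting $\delta\downarrow0$ shows that the piecewise affine interpolation of $w$ is convex.
\end{proof}

From now on $w$ is an arbitrary weight.

\section{Preliminaries on local bounds}

For $t\in[w_*,1]$ let $\underline T_t$ and $\overline T_t$ be the pointwise infimum and supremum of
\[
\mathcal T_t=\{C\in\CC_d:\tau_w(C)=t\}.
\]
Both are symmetric in their variables. Both are quasi-copulas, since infima and suprema preserve the boundary conditions, monotonicity and the Lipschitz condition. By symmetry it suffices to consider points $\ba\in\II^d$ with
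\[
a_1\le a_2\le\dots\le a_d,
\]
and we assume this unless stated otherwise.

To see why the bivariate method fails, consider the trivariate copulas that vanish at $(\frac12,\frac12,\frac12)$. They include the copula of $(V,V,1-V)$ and its permutations. A least element would have three countermonotone bivariate margins, which is impossible. A greatest element would have three comonotone margins, so it would be $M$, which is not in the class.

The \textit{pattern} of $\bU$ at $\ba$ is the random set $S=\{i:U_i\le a_i\}$. We write
\[
p=\PP(S=[d])=C(\ba),\qquad q=\PP(S=\emptyset),\qquad m=1-p-q,
\]
and denote by $\CC(\ba,p,q)$ the convex set of copulas with these values. A pattern other than $\emptyset$ and $[d]$ is called \textit{mixed}. It has between $1$ and $d-1$ elements, so
\begin{equation}\label{eq:adm}
0\le p\le a_1,\qquad 0\le q\le 1-a_d,\qquad m\le\sigma-dp\le(d-1)m.
\end{equation}
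We call $(p,q)$ \textit{admissible} if \eqref{eq:adm} holds. For $m>0$, the mean size of a mixed pattern is
\[
\xi=(\sigma-dp)/m\in[1,d-1].
\]

We write $\by\succ\ba$ if $y_1\le\dots\le y_d$ and $\sum_{i\le k}y_i\le\sum_{i\le k}a_i$ for all $k$, with equality for $k=d$. This is the usual majorization.

\begin{lemma}\label{lem:abel}
Let $\by,\bz\in\RR^d$ have equal coordinate sums, and let $z_1\le\dots\le z_d$. If $\sum_{i\le k}y_i\le\sum_{i\le k}z_i$ whenever $z_k<z_{k+1}$, then $\|\by\|\ge\|\bz\|$.
\end{lemma}

\begin{proof}
Summation by parts gives
\[
\|\by\|^2-\|\bz\|^2\ge2\sum_i z_i(y_i-z_i)=2\sum_{k<d}(z_{k+1}-z_k)\sum_{i\le k}(z_i-y_i)\ge0.\qedhere
\]
\end{proof}

To an admissible pair $(p,q)$ we attach a vector $\bz$. It arises from $\ba$ by moving the extreme coordinates outwards to $p$ and $1-q$, and levelling the others so that the sum is kept. Precisely, let $l_0\ge a_2$ and $r_0\le a_{d-1}$ be the unique solutions of
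\[
\sum_{i=2}^{d-1}(l_0-a_i)^+=a_1-p,\qquad \sum_{i=2}^{d-1}(a_i-r_0)^+=1-q-a_d.
\]
If $l_0\le r_0$, put $l=l_0$ and $r=r_0$. Otherwise put
\[
l=r=c:=\frac{\sigma-p-(1-q)}{d-2}.
\]
Then define
\begin{equation}\label{eq:z}
z_1=p,\qquad z_i=\min\{\max\{a_i,l\},r\}\quad(1<i<d),\qquad z_d=1-q.
\end{equation}
In both cases $\sum_i z_i=\sigma$.

\begin{lemma}\label{lem:z}
Let $(p,q)$ be admissible.
\begin{enumerate}[(a)]
\item There is $h\ge0$ such that
\[
\sum_{i=1}^d\bigl((l-a_i)^++h\bigr)=l-p,\qquad \sum_{i=1}^d\bigl((a_i-r)^++h\bigr)=1-q-r.
\]
In particular, $p\le l\le r\le1-q$.
\item If $\by\succ\ba$, $y_1=p$ and $y_d=1-q$, then $\|\by\|\ge\|\bz\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $l_0\le r_0$, then $a_1\le l\le r\le a_d$ and $h=0$ works. Suppose that $l_0>r_0$. By the definition of $c$, the two equations determine the same $h$, and
\[
\eta:=\sum_{i=2}^{d-1}(c-a_i)^+-(a_1-p)=\sum_{i=2}^{d-1}(a_i-c)^+-(1-q-a_d).
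\]
If $\eta$ were positive, we would have $l_0<c<r_0$. Hence $\eta\le0$. The last condition in \eqref{eq:adm} says that $p\le c\le1-q$. Now $dh$ equals $c-p$ if $c<a_1$, equals $-\eta$ if $a_1\le c\le a_d$, and equals $1-q-c$ if $c>a_d$. So $h\ge0$.

(b) By (a), $\bz$ is nondecreasing, and we check the condition of Lemma \ref{lem:abel}. For $k=1$ and $k=d-1$ it holds with equality. If $2\le k\le d-2$ and $z_k<z_{k+1}$, then $l=l_0$, $a_k<r$ and $a_{k+1}>l$. Therefore
\[
\sum_{i\le k}z_i=p+\sum_{i=2}^ka_i+\sum_{i=2}^{d-1}(l_0-a_i)^+=\sum_{i\le k}a_i\ge\sum_{i\le k}y_i.\qedhere
\]
\end{proof}

\section{Kendall's tau with prescribed orthant probabilities}

\begin{theorem}\label{thm:main}
The class $\CC(\ba,p,q)$ is nonempty if and only if $(p,q)$ is admissible. In that case $\tau_w$ maps it onto the interval $[\underline g,\overline g]$, where
\begin{align*}
\underline g&=w_*+2pq\,\omega(d)+2m\bigl(p\,\omega(d-\xi)+q\,\omega(\xi)\bigr),\\
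\overline g&=1-\lambda\bigl(\|\bz\|^2-\|\ba\|^2\bigr).
\end{align*}
Here $\bz$ is given by \eqref{eq:z}, and the last term of $\underline g$ is omitted if $m=0$. The endpoints are attained by two copulas that do not depend on $w$.
\end{theorem}

The upper estimate comes from the following inequality for random sets. Put $\chi(A,B)=1$ if the sets $A$ and $B$ are \textit{incomparable}, that is, if neither contains the other. Put $\chi(A,B)=0$ otherwise.

\begin{proposition}\label{prop:sets}
Let $S,S'$ be independent and identically distributed subsets of $[d]$ with $\PP(i\in S)=a_i$, $\PP(S=[d])=p$ and $\PP(S=\emptyset)=q$. Then there is $\by\succ\ba$ with $y_1=p$ and $y_d=1-q$ such that
\[
\EE\,\chi(S,S')\ge\|\by\|^2-\|\ba\|^2.
\]
\end{proposition}

\begin{proof}
The laws with the given $\ba,p,q$ form a compact set. It is enough to prove the claim for a law $\mu$ in this set that minimizes $\sum_{A,B}\chi(A,B)\mu(A)\mu(B)$.

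\textit{Step 1: uncrossing.} We claim that incomparable sets $A,B$ in the support of $\mu$ satisfy
\begin{equation}\label{eq:crossfree}
A\cap B=\emptyset\quad\text{or}\quad A\cup B=[d].
\end{equation}
If not, remove a small mass $\delta$ from each of $A$ and $B$, and add it to each of $A\cap B$ and $A\cup B$. This preserves $\ba$. It also preserves $p$ and $q$, because all four sets are mixed. The objective changes by $2\delta\sum_D\mu(D)\Delta(D)+O(\delta^2)$, where
\[
\Delta(D)=\chi(D,A\cap B)+\chi(D,A\cup B)-\chi(D,A)-\chi(D,B).
\]
A set comparable with one of $A,B$ is comparable with one of $A\cap B$, $A\cup B$. A set comparable with both $A$ and $B$ is contained in both or contains both, so it is comparable with both $A\cap B$ and $A\cup B$. Thus $\Delta\le0$. Since $\Delta(A)=-1$, the objective decreases, a contradiction.

\textit{Step 2: a tree.} Take the mixed sets in the support, and replace those that contain $d$ by their complements. By \eqref{eq:crossfree}, any two of the resulting sets are nested or disjoint. Extend them to a maximal family of nonempty subsets of $[d-1]$ with this property. Under inclusion this family is a full binary tree with root $[d-1]$, whose leaves are the singletons. Attach a further leaf $d$ to the root.

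We obtain a tree with leaf set $[d]$ and with $d-2$ interior vertices, all of degree three. Every mixed set $A$ in the support is the set of leaves on one side of an edge. That side is a subtree containing $|A|-1$ of the interior vertices.

\textit{Step 3: an identity.} For each interior vertex $v$ fix three leaves, one in each branch at $v$. Let $\Gamma$ consist of the interior vertices and two additional symbols $v_-,v_+$, so that $|\Gamma|=d$. For $A\subseteq[d]$ define $A^*\subseteq\Gamma$ by the following rules:
\begin{itemize}
\item $v_-\in A^*$ if and only if $A=[d]$;
\item $v_+\in A^*$ if and only if $A\ne\emptyset$;
\item an interior vertex is in $A^*$ if and only if at least two of its three leaves are in $A$.
\end{itemize}
For any edge, at least two of the leaves of $v$ lie on the same side as $v$. So for a mixed $A$ in the support, the interior vertices in $A^*$ are exactly those on the side of $A$. Hence $|A^*|=|A|$, and this also holds for $\emptyset$ and $[d]$. We claim that for $A,B$ in the support
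\begin{equation}\label{eq:identity}
|A^*\cap B^*|=|A\cap B|+\chi(A,B).
\end{equation}
For comparable sets this holds because $A\mapsto A^*$ preserves inclusion. Incomparable sets are mixed and satisfy \eqref{eq:crossfree}. If they are disjoint, then $A^*\cap B^*=\{v_+\}$. If their union is $[d]$, then $A^*\cup B^*=\Gamma\setminus\{v_-\}$, so
\[
|A^*\cap B^*|=|A|+|B|-(d-1)=|A\cap B|+1.
\]
This proves \eqref{eq:identity}.

Let $\by$ list the numbers $\PP(v\in S^*)$, $v\in\Gamma$, in nondecreasing order. Then $y_1=p$, $y_d=1-q$ and $\sum_iy_i=\EE|S|=\sigma$. Taking expectations in \eqref{eq:identity} gives
\[
\|\by\|^2=\|\ba\|^2+\EE\,\chi(S,S').
\]

\textit{Step 4: majorization.} Let $\emptyset\ne J\subsetneq[d]$, and root the tree at a leaf outside $J$. The lowest common ancestors of pairs of distinct leaves in $J$ form a set of $|J|-1$ interior vertices. Let $J'$ be this set together with $v_+$. We claim that
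\[
|A\cap J|\le|A^*\cap J'|
\]
for all $A$ in the support. This is clear if $A=[d]$ or $A\cap J=\emptyset$. Otherwise the side of $A$ contains the paths between the leaves in $A\cap J$, and hence their $|A\cap J|-1$ lowest common ancestors. These vertices and $v_+$ lie in $A^*\cap J'$.

Taking expectations, we see that $\sum_{i\in J}a_i$ is at most the sum of the $|J|$ largest coordinates of $\by$. Since the total sums agree, $\by\succ\ba$.
\end{proof}

For example, suppose that $S$ is always mixed and contains every element with the same probability $a$. Then $\|\by\|^2-\|\ba\|^2=\sum_i(y_i-a)^2\ge a^2+(1-a)^2$, so $S$ and $S'$ are comparable with probability at most $2a(1-a)$. Comparable pairs in families of a given size, rather than with given degrees, were studied by Alon and Frankl \cite{AlFr}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have seen that \eqref{eq:adm} is necessary. Assume that it holds. As the class is convex, it suffices to prove the two estimates and to construct members that attain them. Let $S,S'$ be the patterns of $\bU,\bU'$.

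\textit{The upper estimate.} If $i\in S\setminus S'$, then $U_i<U_i'$. Hence incomparable patterns force $0<N<d$, and \eqref{eq:w} gives
\begin{equation}\label{eq:upper}
\tau_w(C)\le1-\lambda\,\EE\,\chi(S,S').
\end{equation}
Proposition \ref{prop:sets} and Lemma \ref{lem:z}(b) now yield $\tau_w(C)\le\overline g$.

\textit{A maximizer.} We define a random set $S$ jointly with $V$ by
\[
S=\begin{cases}
[d], & V\le p,\\
[d]\setminus\{I_1\}, & p<V\le l,\\
\{i:a_i\ge V\}, & l<V\le r,\\
\{I_2\}, & r<V\le1-q,\\
\emptyset, & V>1-q.
\end{cases}
\]
The indices $I_1,I_2$ are independent of $V$, and whenever they are needed their laws are
\[
\PP(I_1=i)=\frac{(l-a_i)^++h}{l-p},\qquad \PP(I_2=i)=\frac{(a_i-r)^++h}{1-q-r}.
\]
These are probability laws by Lemma \ref{lem:z}(a). Adding up the cases, we get
\[
\PP(i\in S)=\min\{\max\{a_i,l\},r\}-(l-a_i)^++(a_i-r)^+=a_i.
\]
The middle case can occur only if $a_1\le l<r\le a_d$. It follows that in every case
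\begin{equation}\label{eq:size}
|S|=|\{k:z_k\ge V\}|.
\end{equation}

The variables $X_i=V+\one\{i\notin S\}$ have continuous distribution functions $F_i$. Let $C$ be the distribution function of $\bU=(F_i(X_i))_{i\in[d]}$. Almost surely the pattern of $\bU$ is $S$, so $C\in\CC(\ba,p,q)$.

Take an independent copy and suppose that $V<V'$. Then $U_i>U_i'$ precisely for $i\in S'\setminus S$. This set has at most one element: that is clear if $|S|\ge d-1$ or $|S'|\le1$, and otherwise both sets come from the middle case and $S'\subseteq S$. Since $|S'|\le|S|$, we obtain
\[
w(N)=1-\lambda\bigl(\min\{|S|,|S'|\}-|S\cap S'|\bigr).
\]
By symmetry the same holds if $V>V'$. Now $\EE|S\cap S'|=\|\ba\|^2$, and \eqref{eq:size} gives $\EE\min\{|S|,|S'|\}=\|\bz\|^2$. Thus $\tau_w(C)=\overline g$.

\textit{The lower estimate.} We always have $w(N)\ge w_*$. Moreover:
\begin{itemize}
\item if $S=[d]$ and $S'=\emptyset$, then $N=d$;
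\item if $S=[d]$ and $S'$ is mixed, then $N\ge d-|S'|$;
\item if $S$ is mixed and $S'=\emptyset$, then $N\ge|S|$.
\end{itemize}
By \eqref{eq:w} and Jensen's inequality, these three events contribute at least $pq\,\omega(d)$, $pm\,\omega(d-\xi)$ and $mq\,\omega(\xi)$ to $\EE\,w(N)-w_*$. The three events obtained by interchanging $\bU$ and $\bU'$ contribute the same. Hence $\tau_w(C)\ge\underline g$.

\textit{A minimizer.} Suppose first that $m>0$. Replacing every $U_i$ by $1-U_i$ and every $a_i$ by $1-a_i$ preserves $\tau_w$, interchanges $p$ and $q$, and turns $\xi$ into $d-\xi$. So we may assume that $\xi\le d/2$. Put $x_i=(a_i-p)/m\in\II$, and for this construction relabel the coordinates so that $x_1\ge\dots\ge x_d$. Let $n=\lceil d/2\rceil$, and append $x_{2n}=0$ if $d$ is odd. Write $s_i=x_1+\dots+x_i$, so that $s_0=0$ and $s_{2n}=\xi$.

We combine antithetic pairs with systematic sampling \cite{Mad}. Let $\nu(s)=\lfloor s-V\rfloor$, and for $1\le j\le n$ define the uniform variables
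\[
Z_{2j-1}=s_{2j-1}-V-\nu(s_{2j-1}),\qquad Z_{2j}=1-Z_{2j-1}.
\]
For $x\in\II$ we have almost surely
\begin{align*}
\one\{Z_{2j-1}<x\}&=\nu(s_{2j-1})-\nu(s_{2j-1}-x),\\
\one\{Z_{2j}<x\}&=\nu(s_{2j-1}+x)-\nu(s_{2j-1}).
\end{align*}
With the thresholds $x_i$ the sum telescopes, so almost surely
\begin{equation}\label{eq:count1}
|\{i\le d:Z_i<x_i\}|=\nu(\xi)-\nu(0)\in\{\lfloor\xi\rfloor,\lceil\xi\rceil\}.
\end{equation}

We need a second set of thresholds. Let $k\ge1$ be the least index with $s_{2k}\le k$; it exists because $\xi\le n$. Then $s_{2k-2}\ge k-1$, and therefore $x_{2j-1}+x_{2j}\le1$ for all $j\ge k$. Put
\[
x'_{2k}=k-s_{2k-1},\qquad x'_{2j}=1-x_{2j-1}\quad(j>k),
\]
and $x_i'=x_i$ for all other $i$. Then $x_i\le x_i'\le1$. Among the events $\{Z_i<x_i'\}$, exactly $\nu(k)-\nu(0)=k$ occur in the first $k$ pairs, and exactly one occurs in each later pair. Discarding the appended coordinate if $d$ is odd, we get almost surely
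\begin{equation}\label{eq:count2}
|\{i\le d:Z_i<x_i'\}|\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}.
\end{equation}

Independently of $V$, choose the type \textit{lower}, \textit{upper} or \textit{mixed} with probabilities $p,q,m$, and for $i\in[d]$ put
\[
U_i=\begin{cases}
mx_i+pZ_i, & \text{lower type},\\
mx_i'+p+qZ_i, & \text{upper type},\\
mZ_i+p\,\one\{Z_i>x_i\}+q\,\one\{Z_i>x_i'\}, & \text{mixed type}.
\end{cases}
\]
The three types give $U_i$ density one on three sets that partition $\II$ up to endpoints. So the distribution function $C$ of $\bU$ is a copula. Since $a_i=mx_i+p$, the respective patterns are $[d]$, $\emptyset$ and $\{i:Z_i<x_i\}$. The last one is mixed by \eqref{eq:count1}. Hence $C\in\CC(\ba,p,q)$.

Consider two independent copies. If they have the same type, each antithetic pair contributes exactly one to $N$, so $w(N)=w_*$. If one is mixed and the other upper, then $w(N)=w_*$ by \eqref{eq:count2}. If one is lower and the other upper, then $w(N)=w_*+\omega(d)$. If $\bU$ is lower and $\bU'$ is mixed, then $N=d-|S'|$. As $w$ is affine between consecutive integers, \eqref{eq:count1} shows that the conditional mean of $w(N)$ is $w(d-\xi)=w_*+\omega(d-\xi)$, and the same holds with the copies interchanged. Since $\omega(\xi)=0$, we get $\tau_w(C)=\underline g$.

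If $m=0$, then all $a_i$ equal $p$, and the same construction works with $x_1=\dots=x_d=\frac12$.
\end{proof}

\section{Local bounds for Kendall's tau}

For a fixed point $\ba$ define
\[
\psi(z)=z-\sum_{i=1}^d(z-a_i)^+,\qquad e(z)=2\sum_{i<j}(z-a_i)^+(z-a_j)^+.
\]
On $[a_2,\infty)$ the function $\psi$ decreases strictly from $a_1$, and $e$ increases strictly from $0$. Note that $\psi(1)=\sigma-d+1$. For $0\le p\le M(\ba)$ let
\[
\underline f(p)=w_*+2p(1-p)\,\omega\Bigl(\frac{d-\sigma}{1-p}\Bigr),
\]
with $\underline f(1)=w_*$.

\begin{theorem}\label{thm:local}
Let $t\in[w_*,1]$ and $\varepsilon=(1-t)/\lambda$.
\begin{enumerate}[(a)]
\item Let $\zeta_t$ be the largest $z\in\II$ with $e(z)\le\varepsilon$. Then
\begin{equation}\label{eq:low1}
\underline T_t(\ba)=\max\{0,\psi(\zeta_t)\}.
\end{equation}
Explicitly, let $k\ge2$ be the largest index with $e(a_k)\le\varepsilon$, and let $\bar a_k$ be the mean of $a_1,\dots,a_k$. Then
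\begin{equation}\label{eq:low2}
\underline T_t(\ba)=\max\Biggl\{W(\ba),\ \bar a_k-\sqrt{\frac{k-1}{k}\Bigl(\varepsilon+\sum_{i=1}^k(a_i-\bar a_k)^2\Bigr)}\Biggr\}.
\end{equation}
\item The value $\overline T_t(\ba)$ is the largest $p\in[0,M(\ba)]$ with $\underline f(p)\le t$. For the multivariate Kendall's tau this reads
\begin{equation}\label{eq:up}
\overline T_t(\ba)=\min\Biggl\{M(\ba),\ \frac{\sigma-1+\sqrt{(\sigma-1)^2+4(d-1)\theta}}{2(d-1)}\Biggr\},
\end{equation}
where $\theta=2^{-d}\bigl(1+(2^{d-1}-1)t\bigr)$.
\end{enumerate}
Every number in $[\underline T_t(\ba),\overline T_t(\ba)]$ equals $C(\ba)$ for some $C\in\mathcal T_t$.
\end{theorem}

Substituting $d=2$ and $\lambda=2$ into \eqref{eq:low2} and \eqref{eq:up} returns the bounds of \cite{NQRU}, which are copulas for every $t$. We record how the picture changes for $d\ge3$, and then prove the theorem.

\begin{corollary}\label{cor:quasi}
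For every $d\ge3$ and every weight the following hold.
\begin{enumerate}[(i)]
\item We have $\underline T_1=M$, and $\underline T_t$ is a proper quasi-copula for $t<1$.
\item We have $\overline T_t=M$ for $t\ge\frac12(1+w_*)$, and $\overline T_t$ is a proper quasi-copula for $t<\frac12(1+w_*)$.
\item Both bounds are nondecreasing in $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $t=1$ we have $\zeta_t=a_2$ and $\psi(\zeta_t)=a_1$. Let $t<1$, and put $Q(a_1,a_2,a_3)=\underline T_t(a_1,a_2,a_3,1,\dots,1)$. Coordinates equal to $1$ play no role in \eqref{eq:low1}. So $Q$ is given by the three-variable form of \eqref{eq:low2}, which near the diagonal is
\[
Q=\max\Biggl\{0,\ 3\bar a_3-2,\ \bar a_3-\sqrt{\frac23\Bigl(\varepsilon+\sum_{i=1}^3(a_i-\bar a_3)^2\Bigr)}\Biggr\}.
\]
Let $u=\min\{2/3,\sqrt{2\varepsilon/3}\}\in(0,1)$. For fixed $x_1,x_2,x_3$ and $\delta\downarrow0$,
\[
Q(u+\delta x_1,u+\delta x_2,u+\delta x_3)=b\,\delta\,(x_1+x_2+x_3)^++O(\delta^2),
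\]
where $b=\frac13$ if $u<\frac23$ and $b=1$ otherwise. The $Q$-volume of $[u-\delta,u+2\delta]^3$ is therefore $b\delta(6-3\cdot3)+O(\delta^2)$, which is negative for small $\delta$.

(ii) We always have $\underline f(p)\le w_*+\frac12\omega(d)=\frac12(1+w_*)$, with equality when $p$ and all $a_i$ are $\frac12$. Thus $\overline T_t=M$ if and only if $t\ge\frac12(1+w_*)$. If $d-2$ coordinates of $\ba$ are equal to $1$, then $d-\sigma\le2(1-p)$, and $\omega(2)=0$ gives $\underline f(p)=w_*$. So all bivariate margins of $\overline T_t$ are comonotone. The only copula with this property is $M$.

(iii) This is immediate from the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
As in \cite{NQRU,KKMO}, we find the range of the measure for a given value $p=C(\ba)\in[W(\ba),M(\ba)]$, and then invert. We may assume that $\ba\ne(1,\dots,1)$, so that $p<1$.

\textit{The minimum.} We have $q+m=1-p$ and $qd+m(d-\xi)=d-\sigma$. Dropping the term $2mq\,\omega(\xi)$ and using the convexity of $\omega$, we find $\underline g\ge\underline f(p)$ for every admissible pair $(p,q)$.

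Now take $m=\min\{1-p,\sigma-dp\}$ and $q=1-p-m$. This pair is admissible, because
\[
a_d-p\le\sigma-dp\le(d-1)(1-p).
\]
If $q=0$ or $m=0$, then $\underline g=\underline f(p)$ at once. Otherwise $\xi=1$, and equality holds because $\omega(1)=0$ and $\omega$ is affine on $[d-1,d]$. So the minimum is $\underline f(p)$.

\textit{The maximum.} Let $\zeta\in[a_2,1]$ be the solution of $\psi(\zeta)=p$, that is, of $\sum_{i\ge2}(\zeta-a_i)^+=a_1-p$. Then
\[
\bz^\circ=(p,\max\{a_2,\zeta\},\dots,\max\{a_d,\zeta\})\succ\ba.
\]
Subtracting $\zeta$ from all coordinates of both vectors does not change the difference of their squared norms. Hence
\[
\|\bz^\circ\|^2-\|\ba\|^2=\Bigl(\sum_i(\zeta-a_i)^+\Bigr)^2-\sum_i\bigl((\zeta-a_i)^+\bigr)^2=e(\zeta).
\]
If $j\ge2$ and $z_j^\circ<z_{j+1}^\circ$, then $a_{j+1}>\zeta$, and so $\sum_{i\le j}z_i^\circ=\sum_{i\le j}a_i$. By Lemma \ref{lem:abel}, $\|\by\|\ge\|\bz^\circ\|$ for every $\by\succ\ba$ with $y_1=p$. Proposition \ref{prop:sets} and \eqref{eq:upper} give
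\[
\tau_w(C)\le\overline f(p):=1-\lambda e(\zeta).
\]
The choice $q=1-z_d^\circ$ is admissible, since $\sigma-dp=\sum_{i\ge2}(z_i^\circ-p)$ and $m=z_d^\circ-p$. For this $q$, Lemma \ref{lem:z}(b) gives $\overline g\ge\overline f(p)$. By Theorem \ref{thm:main} the maximum is $\overline f(p)$.

\textit{Inversion.} The copulas with $C(\ba)=p$ form a convex set. So one of them belongs to $\mathcal T_t$ if and only if
\[
\underline f(p)\le t\le\overline f(p).
\]
The right inequality means that $\zeta\le\zeta_t$, or $p\ge\psi(\zeta_t)$. The function $\underline f$ is continuous. It is nondecreasing, because $\omega(x)/x$ is. Since $\mathcal T_t\ne\emptyset$ and $\psi(\zeta_t)\ge\psi(1)$, this proves \eqref{eq:low1}, the first part of (b), and the last assertion.

Let $z\ge a_2$ solve $e(z)=\varepsilon$. Then $\zeta_t=\min\{z,1\}$, so $\underline T_t(\ba)=\max\{W(\ba),\psi(z)\}$. Exactly $k$ coordinates of $\ba$ are at most $z$. Thus
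\[
\varepsilon=k(k-1)(z-\bar a_k)^2-\sum_{i\le k}(a_i-\bar a_k)^2,\qquad \psi(z)=\bar a_k-(k-1)(z-\bar a_k),
\]
and \eqref{eq:low2} follows. Finally, for the weight \eqref{eq:tau} the condition $\underline f(p)\le t$ becomes $p\,(1-\sigma+(d-1)p)\le\theta$, which gives \eqref{eq:up}.
\end{proof}

\section{Comparison of local bounds}

The gap between $\underline T_t$ and $M$ shows how close to comonotonicity a given value of tau forces a copula to be.

\begin{corollary}\label{cor:dist}
For $t\in[w_*,1]$ we have
\[
\max_{C\in\mathcal T_t}\|M-C\|_\infty=\min\Biggl\{\frac{d-1}d,\ \sqrt{\frac{d-1}d\cdot\frac{1-t}\lambda}\Biggr\}.
\]
\end{corollary}

\begin{proof}
We have $M-C\le M-W\le(d-1)/d$. Put $b_i=(\zeta_t-a_i)^+$ and $B=\sum_ib_i$. Then $b_1=\max_ib_i\ge B/d$ and $M(\ba)-\psi(\zeta_t)=B-b_1$. Therefore
\[
\varepsilon\ge B^2-\sum_ib_i^2\ge B(B-b_1)\ge\frac d{d-1}(B-b_1)^2,
\]
which proves the upper estimate. On the diagonal, \eqref{eq:low2} reads
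\begin{equation}\label{eq:diag}
\underline T_t(a,\dots,a)=\max\Bigl\{0,\ da-d+1,\ a-\sqrt{(1-1/d)\,\varepsilon}\Bigr\}.
\end{equation}
This vanishes when $a$ is the claimed maximum, and by Theorem \ref{thm:local} the value $0$ is attained.
\end{proof}

For the two usual coefficients we obtain
\[
\|M-C\|_\infty\le\sqrt{1-\tau(C)},\qquad \|M-C\|_\infty\le\tfrac12\sqrt{(d-1)(1-\tau_{\rm av}(C))}.
\]
The first estimate does not depend on the dimension.

As an illustration, take $d$ continuous risks with $\tau_{\rm av}=t$. By \eqref{eq:diag}, the largest possible probability that at least one of them exceeds its $(1-\alpha)$-quantile is
\[
\min\Bigl\{1,\ d\alpha,\ \alpha+\tfrac12\sqrt{(d-1)(1-t)}\Bigr\}.
\]
Suppose that every pairwise tau equals $t$. Applying the bivariate bound of \cite{NQRU} to the pairs $(U_1,U_i)$ and adding gives $\alpha+\frac12(d-1)\sqrt{1-t}$. The excess over $\alpha$ in that estimate is larger than in the last term above by the factor $\sqrt{d-1}$.

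\section{Kendall's tau vs.\ Blomqvist's beta}

The multivariate Blomqvist's beta of \'Ubeda-Flores \cite{UbFl} is
\[
\beta(C)=\frac{2^{d-1}(p+q)-1}{2^{d-1}-1},
\]
where $p$ and $q$ are the orthant probabilities at $\ba=(\frac12,\dots,\frac12)$. In dimension two $p=q$, so the exact region can be read off from the local bounds, as in \cite{KKMO}. For $d\ge3$ the two probabilities can differ, and we need Theorem \ref{thm:main} in full.

\begin{theorem}\label{thm:beta}
Let $\beta\in\bigl[-\frac1{2^{d-1}-1},1\bigr]$ and $m=(1-2^{1-d})(1-\beta)$.
\begin{enumerate}[(a)]
\item The values of $\tau_w$ on the copulas with $\beta(C)=\beta$ form the interval
\[
\bigl[\,w_*+\min G,\ 1-\tfrac12\lambda m^2\,\bigr],
\]
where
\[
G(x)=2\Bigl(\frac12-m+\frac{mx}d\Bigr)\Bigl(\Bigl(\frac12-\frac{mx}d\Bigr)\omega(d)+m\,\omega(x)\Bigr)
\]
and the minimum is taken over $x\in[d/2,d-1]$ with $2mx\le d$.
\item In particular, the exact region determined by $\beta$ and the multivariate Kendall's tau is given by
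\[
1-\lambda+\frac\lambda2\Bigl(1-\frac{2m}d\Bigr)\Bigl(1-\frac{2(d-1)m}d\Bigr)^+\le\tau\le1-\frac{(1-\beta)^2}{2\lambda},
\]
where $\lambda=2^{d-1}/(2^{d-1}-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The copulas with $\beta(C)=\beta$ are those with $p+q=1-m$. They form a convex set, so we only need the extreme values of $\tau_w$.

Since $\sum_iz_i=d/2$, we have
\[
\|\bz\|^2-\|\ba\|^2=\sum_i\bigl(z_i-\tfrac12\bigr)^2\ge\bigl(\tfrac12-p\bigr)^2+\bigl(\tfrac12-q\bigr)^2\ge\tfrac12m^2.
\]
The pair $p=q=\frac12(1-m)$ is admissible and has $z_2=\dots=z_{d-1}=\frac12$, so it gives equality. Theorem \ref{thm:main} yields the upper endpoint.

For the lower endpoint we may assume by symmetry that $p\ge q$. By \eqref{eq:adm}, the admissible pairs with this property are
\[
p=\frac12-m+\frac{mx}d,\qquad q=\frac12-\frac{mx}d,
\]
with $x$ in the stated range. If $m>0$, then $\xi=d-x\le d/2$. In all cases $\underline g=w_*+G(x)$, which proves (a).

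For the weight \eqref{eq:tau} we have $w_*=1-\lambda$, $m=(1-\beta)/\lambda$ and $G(x)=2\lambda pq$. This product is smallest when $q$ is smallest, that is, for $q=\bigl(\frac12-\frac{(d-1)m}d\bigr)^+$. If this number is positive, then $p=\frac12-\frac md$. This gives (b).
\end{proof}

For example, the trivariate region is
\[
-\tfrac13+\tfrac13\,\beta^+(1+\beta)\le\tau\le1-\tfrac38(1-\beta)^2,\qquad -\tfrac13\le\beta\le1.
\]
Substituting $d=2$ into (b) returns the classical bivariate region $\frac14(1+\beta)^2-1\le\tau\le1-\frac14(1-\beta)^2$; see \cite[Exercise 5.17]{Nels}.

\begin{thebibliography}{99}

\bibitem{AlFr} N. Alon, P. Frankl, The maximum number of disjoint pairs in a family of subsets, \textit{Graphs Combin.} 1 (1985), 13--21.

\bibitem{ARS} J. Ansari, M. Rockel, S. Steinma\ss l, The exact region determined by Spearman's rho and Gini's gamma, arXiv:2609.19890.

\bibitem{EdGi} J. Edmonds, R. Giles, A min-max relation for submodular functions on graphs, \textit{Ann. Discrete Math.} 1 (1977), 185--204.

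\bibitem{FKMORS} L. Ferbar Tratar, D. Kokol Bukov\v sek, B. Moj\v skerc, J. I. Orenday Lares, M. Rockel, N. Stopar, The exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau, arXiv:2607.12841.

\bibitem{FMS} S. Fuchs, Y. McCord, K. D. Schmidt, Characterizations of copulas attaining the bounds of multivariate Kendall's tau, \textit{J. Optim. Theory Appl.} 178 (2018), 424--438.

\bibitem{Joe} H. Joe, Multivariate concordance, \textit{J. Multivariate Anal.} 35 (1990), 12--30.

\bibitem{KeBS} M. G. Kendall, B. Babington Smith, On the method of paired comparisons, \textit{Biometrika} 31 (1940), 324--345.

\bibitem{KKMO} D. Kokol Bukov\v sek, T. Ko\v sir, B. Moj\v skerc, M. Omladi\v c, Spearman's footrule and Gini's gamma: Local bounds for bivariate copulas and the exact region with respect to Blomqvist's beta, \textit{J. Comput. Appl. Math.} 390 (2021), 113385; arXiv:2009.06221.

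\bibitem{KLMS} D. Kokol Bukov\v sek, P. Lazi\'c, B. Moj\v skerc, N. Stopar, The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau, arXiv:2601.07993.

\bibitem{LuPa} T. Lux, A. Papapantoleon, Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free finance, \textit{Ann. Appl. Probab.} 27 (2017), 3633--3671; arXiv:1602.08894.

\bibitem{Mad} W. G. Madow, On the theory of systematic sampling, II, \textit{Ann. Math. Statist.} 20 (1949), 333--354.

\bibitem{Nels96} R. B. Nelsen, Nonparametric measures of multivariate association, in: \textit{Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes Monogr. Ser. 28 (1996), 223--232.

\bibitem{Nels} R. B. Nelsen, \textit{An Introduction to Copulas}, 2nd ed., Springer, New York, 2006.

\bibitem{NQRU} R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Bounds on bivariate distribution functions with given margins and measures of association, \textit{Comm. Statist. Theory Methods} 30 (2001), 1155--1162.

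\bibitem{NeUb} R. B. Nelsen, M. \'Ubeda-Flores, A comparison of bounds on sets of joint distribution functions derived from various measures of association, \textit{Comm. Statist. Theory Methods} 33 (2004), 2299--2305.

\bibitem{RoUb} J. A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Best-possible bounds on sets of multivariate distribution functions, \textit{Comm. Statist. Theory Methods} 33 (2004), 805--820.

\bibitem{Tayl} M. D. Taylor, Multivariate measures of concordance, \textit{Ann. Inst. Statist. Math.} 59 (2007), 789--806.

\bibitem{UbFl} M. \'Ubeda-Flores, Multivariate versions of Blomqvist's beta and Spearman's footrule, \textit{Ann. Inst. Statist. Math.} 57 (2005), 781--788.

\end{thebibliography}

\end{document}
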